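# The Optimal Noise for Federated Learning with Random Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients join each iteration at random and then subsample their data, the other samples of a client can reveal that it took part, which weakens sample-level differential privacy. Existing analyses of this two-stage sampling take the noise to be Gaussian. For long training runs, we determine up to universal constants the smallest per-coordinate error with which *any* server can privately release the gradient sums. Let $p$ be the participation probability, $m$ the model dimension, $\sigma_0$ the noise level of centralized training, and $H$ the largest expected norm of a participant's message. For fixed $m$, the optimal error rises from $\sigma_0$ to $\sigma_0/\sqrt p$ along the curve $\sigma_0^{2/(m+4)}H^{(m+2)/(m+4)}$. It is attained by noise that occasionally imitates a client, and Gaussian noise is polynomially worse. For additive noise we also find the exact leading constant. Once $m\ge\log(1/p)$, Gaussian noise is optimal up to a constant, even among biased, non-additive servers with memory.

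## 1 Introduction

In federated learning (FL), a parameter server (PS) usually hears from a small random subset of the clients in each iteration. Each of these clients uses a small random subset of its data. Sampling amplifies differential privacy (DP) [4], so one may hope to benefit from both stages.

Hasırcıoğlu and Gündüz [15] study this question for a trusted PS that adds Gaussian noise to the sum of the clipped gradients. They observe that a large local batch can make the participation of its client visible in the update. They place their scheme between two baselines, centralized sampling and sampling with publicly known participants, and argue that it moves from the first to the second as the local datasets grow.

We ask how much of this loss is unavoidable. Gaussian noise almost never resembles the message of a large client, so it hides participation poorly. The PS could instead use heavy tails, correlate its noise over time, or adapt it to the messages received. We prove a lower bound that covers all of these options, and we give a simple noise distribution that meets it.

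### 1.1 Related Work and Motivation

Gaussian noise under two-stage sampling is also analyzed by Noble et al. [18] and, for time series, by Schuchardt et al. [19]. Bun et al. [7] show by examples that cluster sampling can give negligible amplification, because the output identifies the cluster. These works do not optimize over mechanisms.

Optimal noise has been studied without two-stage sampling. Staircase [13], cactus [2], numerically optimized [14] and Gaussian mixture [16] distributions improve on the classical mechanisms in various regimes. Under many compositions with noise much larger than the sensitivity, however, Gaussian noise is asymptotically optimal for quadratic cost [3]. We work in this high-noise regime and find that random participation changes the answer by an unbounded factor. Wei et al. [23] prove that Gaussian noise is asymptotically the best additive noise in high dimension. Our high-dimensional statement holds only up to a constant, but it concerns two-stage sampling and is not restricted to additive noise.

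Several ingredients of our proofs are known:

- Our first noise distribution is Tukey's contaminated normal [22]. A narrow peak on a wide plateau also appears in the staircase mechanism.
- Dummy contributions are a standard way to hide participation. Feldman et al. [12] use zero-valued dummies to hide batch counts, whereas ours must imitate unknown values.
- The lower bound builds on fingerprinting [8, 11], and obtains its dependence on $\delta$ from group privacy, as in [20]. What we add is a test that first detects the client and then traces the sample.
- The biweight density enters through the extremal property behind Terrell's maximal smoothing principle [21].

### 1.2 Our Contributions

- We characterize the optimal error over all PS strategies, with constants independent of the dimension (Theorem 4.1).
- We show that in fixed dimension the variance of the scheme of [15] can be reduced by a factor of order $p^{-2/(m+4)}/\log(1/p)$. For $m\ge\log(1/p)$ it can be reduced by at most a constant factor (Corollary 4.2).
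- For additive noise we find the exact asymptotic variance and a distribution that attains it (Theorem 4.3).

## 2 Preliminaries

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $[y]_+=\max\{y,0\}$. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise. Two datasets are neighbors if one is obtained from the other by adding a sample.

**Definition 2.1.** A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two neighboring datasets satisfy $P(A)\le e^\varepsilon Q(A)+\delta$ for every event $A$.

For positive densities this says $\mathbb E_Q[P/Q-e^\varepsilon]_+\le\delta$. We use three standard results.

**Theorem 2.2 (Group privacy [10]).** If an $(\varepsilon,\delta)$-DP mechanism is run on two datasets that differ by the addition of $\ell$ samples, then $P(A)\le e^{\ell\varepsilon}Q(A)+\ell e^{(\ell-1)\varepsilon}\delta$.

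**Theorem 2.3 (Rényi composition [17]).** Let $\alpha>1$. Suppose each of $T$ adaptively chosen mechanisms satisfies $\int P^\alpha Q^{1-\alpha}\le e^{(\alpha-1)\rho}$ for all ordered pairs of neighbors. Then their composition is $\big(T\rho+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-DP.

**Theorem 2.4 (Gaussian mechanism [5]).** The smallest $\delta$ for the pair $\mathcal N(\mu,1)$, $\mathcal N(0,1)$ is
$$\delta_\mu(\varepsilon)=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu),$$
where $\Phi$ is the standard normal CDF. It is attained on a half-line, and it increases strictly from $0$ to $1$ with $\mu>0$.

## 3 Problem Setting

There are $N$ clients with at most $d$ samples each. In iteration $t\le T$, each client participates independently with probability $p$. A participant selects each of its samples independently with probability $q$. Every sample has a clipped gradient in $\mathbb R^m$ of norm at most $C$, which may depend on the sample, on $t$ and on earlier releases. Let $G_t$ be the sum of the selected gradients.

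A *randomizer* is any rule by which the PS produces a release $Y_t\in\mathbb R^m$ from its own randomness and everything it has received so far. This input may include the identities of the participants and the individual selected gradients. The randomizer has *distortion* at most $\sigma$ if, for every fixed input sequence,
$$\mathbb E\,(Y_{t,j}-G_{t,j})^2\le\sigma^2\qquad\text{for all }t\le T,\ j\le m.$$

We compare the infimum of the distortion under $(\varepsilon,\delta)$-DP over three classes:

- $\sigma^\star$, over all randomizers;
- $\sigma_{\rm add}$, over randomizers $Y_t=G_t+Z_t$ with i.i.d. noise vectors $Z_t$;
- $\sigma_{\rm G}$, over those with $Z_t\sim\mathcal N(0,\sigma^2I_m)$, which is the algorithm of [15].

### 3.1 Threat Model

As in [15], the PS is trusted and the adversary cannot observe who communicates with it. We require $(Y_1,\dots,Y_T)$ to be $(\varepsilon,\delta)$-DP for every sequence of loss functions, which is what composing per-iteration guarantees provides. Our upper bounds hold even if all other clients disclose their messages. Our lower bounds use only the releases and linear losses.

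## 4 Main Results

Put
$$L=\log\frac1\delta,\qquad \sigma_0=\frac{Cpq\sqrt{TL}}{\varepsilon},\qquad H=dqC.$$

### 4.1 Algorithm Description

The clients behave as in [15]. The PS adds Gaussian noise and, from time to time, a *decoy*: a random vector about as long as a client's message can typically be.

> **Algorithm 1 (PS with decoys).** Given $\tau>0$, set $u=64H^2/(m\tau^2)$. In each iteration:
> 1. Sum the received messages to obtain $G_t$.
> 2. Draw $Z'\sim\mathcal N(0,\tau^2I_m)$.
> 3. With probability $1/(1+u)$, draw $Z''\sim\mathcal N(0,u\tau^2I_m)$. Otherwise set $Z''=0$.
> 4. Release $Y_t=G_t+Z'+Z''$.

The release is unbiased and has distortion at most $\sqrt2\,\tau$.

An informal count suggests what to expect in fixed dimension. An adversary looking for a sample examines a cell of width $\sigma$ around the typical message of its client. There are about $(H/\sigma)^m$ possible cells. Noise of variance $\sigma^2$ reaches distance $H$ with probability at most about $(\sigma/H)^2$. Hence some cell is hit in the client's absence with probability at most about $(\sigma/H)^{m+2}$. Decoys attain this rate in every cell, while for Gaussian noise the rate is exponentially small.

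### 4.2 Privacy Guarantees and Their Optimality

Define
$$K_m(\lambda)=\Big(1+\frac{\lambda^2}{m}\Big)^{m/2+1},\qquad K_\infty(\lambda)=e^{\lambda^2/2}.$$
For $1\le m\le\infty$, let $s_m$ be the unique positive solution of
$$s^2=\sigma_0^2\,\min\{1/p,\ K_m(H/s)\}.\tag{1}$$

**Theorem 4.1.** There is a universal constant $c_0\ge1$ with the following property. Suppose $\varepsilon\le1$, $Np\ge1$, $\delta\le(24Nd)^{-1.1}$, $\sigma_0\le NpH$ and
$$T\ge c_0\max\Big\{\frac{\varepsilon}{(pq)^2},\ \frac{L}{p^2}\Big\}.\tag{2}$$
Then, in every dimension $m$,
$$\sigma^\star\asymp\sigma_{\rm add}\asymp s_m\qquad\text{and}\qquad\sigma_{\rm G}\asymp s_\infty .$$
The order $s_m$ is attained by Algorithm 1, with $\tau$ a universal multiple of $s_m$.

The first condition in (2) is the usual one for private SGD [1, Theorem 1], and it implies the second when $q^2\le\varepsilon/L$. The condition $\sigma_0\le NpH$ says that the centralized noise does not exceed the largest expected gradient sum.

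**Corollary 4.2.** Assume the conditions of Theorem 4.1.

(i) If $H\ge2\sigma_0$, then, with constants depending only on $m$,
$$\sigma^\star\asymp\min\Big\{\sigma_0^{\frac2{m+4}}H^{\frac{m+2}{m+4}},\ \frac{\sigma_0}{\sqrt p}\Big\},\qquad 
\sigma_{\rm G}\asymp\min\Big\{\frac{H}{\sqrt{\log(H/\sigma_0)}},\ \frac{\sigma_0}{\sqrt p}\Big\}.$$

(ii) If $m\ge\log(1/p)$, then $\sigma^\star\asymp\sigma_{\rm G}$. If also $H\ge\sigma_0\sqrt{2\log(1/p)/p}$, then $\sigma^\star\asymp\sigma_0/\sqrt p$.

For additive noise, the intermediate regime in (i) can be solved exactly. The next theorem does not need the conditions of Theorem 4.1.

**Theorem 4.3.** Fix $m$, $\varepsilon>0$ and $\delta\in(0,1)$. Define $\mu$ by $\delta_\mu(\varepsilon)=\delta$, and put
$$\sigma_c=\frac{Cpq\sqrt T}{\mu},\qquad \bar s=\sigma_c^{\frac2{m+4}}H^{\frac{m+2}{m+4}}.$$
Along any sequence of parameters with $\sigma_c\ge C$, $H/\sigma_c\to\infty$ and $\bar s=o(\sigma_c/\sqrt p)$,
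$$\frac{\sigma_{\rm add}^2}{\bar s^2}\longrightarrow\gamma_m=\frac{m+4}{(m+2)(m+6)}\,\big[(m+2)(m+4)\big]^{\frac2{m+4}}.$$

The noise that attains this limit is a mixture of two densities. The first is the biweight density, proportional to $[1-|z|^2/\rho^2]_+^2$ with $\rho=[(m+2)(m+4)]^{1/(m+4)}\bar s$. The second is a nearly uniform decoy on the ball of radius $H$, used with probability about $2\rho^2/((m+6)H^2)$.

All proofs are in Appendix A.

## 5 Discussion

### 5.1 Comparison to Baselines

Under (2), Gaussian noise of order $\sigma_0$ suffices for centralized sampling at rate $pq$ [1]. Noise of order $\sigma_0/\sqrt p$ suffices even if the participants are announced (Appendix A.1). These are the Centralized Shuffling and Weak Client Sampling baselines of [15], and (1) is the best possible interpolation between them.

The table shows the intermediate regime in low dimension. Its last column is the order of the variance ratio at $H=\sigma_0/\sqrt p$, omitting a factor $1/\log(1/p)$.

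| $m$ | Order of $\sigma^\star$ | $\gamma_m$ | Share of variance spent on decoys | $\sigma_{\rm G}^2/\sigma^{\star2}$ |
|---|---|---|---|---|
| 1 | $\sigma_0^{2/5}H^{3/5}$ | 0.703 | 2/5 | $p^{-2/5}$ |
| 2 | $\sigma_0^{1/3}H^{2/3}$ | 0.541 | 1/3 | $p^{-1/3}$ |
| 4 | $\sigma_0^{1/4}H^{3/4}$ | 0.351 | 1/4 | $p^{-1/4}$ |

For neural networks the relevant case is Corollary 4.2(ii). There no randomizer improves on the algorithm of [15] by more than a constant. With large local datasets, keeping the participants secret is also worth only a constant.

### 5.2 Comparison to Prior Work

We bound $\sigma_{\rm G}$ directly and do not use [15, Theorem 4.1]. That formula evaluates the case in which all gradients are equal, which is not always the worst case. Its value of $\delta$ is at most $pq$ times the total variation distance between $B$ and $B+1$, where $B\sim\mathrm{Bin}(d,q)$. This tends to zero as $d\to\infty$ with $q<1$ fixed. Yet a client whose other gradients vanish leaks exactly as under centralized sampling, with a positive $\delta$ that does not depend on $d$. Theorem 4.1 nevertheless confirms the qualitative transition described in [15].

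### 5.3 Local Sampling vs. Client Sampling

The ratio $H/\sigma_0=d\varepsilon/(p\sqrt{TL})$ does not involve $q$. Lowering $q$ shrinks a client's message, but at a fixed privacy target it shrinks the centralized noise equally. By (1), within the range of Theorem 4.1, the centralized level is attainable up to a constant if and only if
$$p\gtrsim\min\{1,\ d\varepsilon/\sqrt{TL}\}.$$

## 6 Conclusion

We have determined how much error random participation forces on any PS, and when Gaussian noise is the right choice. Our results concern the per-coordinate error of each release over long runs. They do not bound the accuracy of the final model, and we have not optimized the constants in Theorem 4.1. The low-noise regime in which (2) fails is not covered.

## A Proofs

By scaling, take $C=1$, so that $H=dq$. For $1\le m\le\infty$ we have
$$\max\{1,\lambda^2/2\}\le K_m(\lambda)\le e^{3\lambda^2/2},\qquad K_m(1)\le3.\tag{3}$$

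Both upper bounds use the following description of one iteration. Fix the earlier releases and let $x$ be the gradient of the extra sample. Given that its client participates, let $B$ be the number of that client's other selected samples and $S$ the sum of their gradients. Then $|S|\le B$, and $B$ is binomial with mean at most $H$.

Adding the other clients' messages is post-processing, so we omit them. If the noise has density $f$, and $f_h=f(\cdot-h)$, the two output densities are $Q=\mathbb E\,Q_S$ and $P=\mathbb E\,P_S$, where
$$Q_h=(1-p)f+pf_h,\qquad P_h=Q_h+pq\,(f_{h+x}-f_h).\tag{4}$$

### A.1 Proof of Theorem 4.1: Upper Bounds

Run Algorithm 1 with $s=s_m$ and $\tau=\kappa s$, where $\kappa\ge40$. The implicit constants below do not depend on $\kappa$.

Since $L>3$, the order $\alpha=\lceil2L/\varepsilon\rceil+1$ is at most $3L/\varepsilon$. Put $n=4(\alpha+1)\le16L/\varepsilon$. Condition (2) gives $\sigma_0^2\ge L/\varepsilon$ and $\sigma_0\ge qL/\varepsilon$. As $s\ge\sigma_0$ and $\delta\le p$, it follows that
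$$\tau^2\ge n,\qquad \tau\ge nq,\qquad \tau^2\ge3\log(1/p).\tag{5}$$

**Step 1: separating the client from the sample.** Write $P_h/Q_h=1+\pi v$, where
$$\pi=\frac{pf_h}{Q_h}\in[0,1],\qquad v=q\Big(\frac{f_{h+x}}{f_h}-1\Big).$$
For $a\in\{\alpha,1-\alpha\}$, Taylor's theorem gives
$$(1+\pi v)^a\le1+a\pi v+\tfrac12\alpha^2\pi^2v^2M,\qquad M=\max\{1,(1+v)^{a-2}\}.$$
Since $Q_h\pi=pf_h$, the linear term integrates to zero against $Q_h$. Hölder's inequality, with norms taken under $f_h$, yields
$$\int P_h^aQ_h^{1-a}\le1+\tfrac12\alpha^2p\,\|\pi\|_2\,\|v\|_8^2\,\|M\|_4.\tag{6}$$

**Step 2: the sample.** Under $f_h$, the ratio $f_{h+x}/f_h$ is the conditional expectation, given $Z'+Z''$, of
$$R=\exp\big(\langle Z',x\rangle/\tau^2-|x|^2/(2\tau^2)\big).$$
By Jensen's inequality we may replace the ratio by $R$ when bounding expectations of convex functions. In particular, $\|v\|_8\lesssim q/\tau$.

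Next, $M^4\le(1+v)^n+(1+v)^{-n}$. Let $J\sim\mathrm{Bin}(n,q)$ and let $\xi$ be an independent standard normal. The binomial theorem, Hoeffding's lemma and (5) give
$$\mathbb E(1-q+qR)^n\le\mathbb E\,e^{J^2/(2\tau^2)}\le e\,\mathbb E\,e^{(J-nq)^2/\tau^2}=e\,\mathbb E\,e^{\sqrt2\,\xi(J-nq)/\tau}\le e\,\mathbb E\,e^{\xi^2/4}=e\sqrt2 .$$
Since $1-q+qR\ge R^q$, we also have
$$\mathbb E(1-q+qR)^{-n}\le e^{nq(nq+1)/(2\tau^2)}\le e.$$
Hence $\|M\|_4\lesssim1$.

**Step 3: the client.** Let $K=K_m(H/s)$. We claim that, on averaging over $h=S$,
$$\mathbb E\,\|\pi\|_2\lesssim\min\{1,pK\}=p\,s^2/\sigma_0^2.\tag{7}$$
As $\pi\le1$, it suffices to prove the bound $pK$ when $p\le1/2$.

Let $\phi_r$ be the density of $\mathcal N(0,r^2I_m)$, and put $w^2=(1+u)\tau^2$. Then $f$ is a mixture of $\phi_\tau$ and $\phi_w$, and $Q_h\ge\phi_w/(2(1+u))$. For $r\in\{\tau,w\}$,
$$\int\frac{\phi_r(z-h)^3}{\phi_w(z)^2}\,dz=\Big(\frac{w^6}{r^4(3w^2-2r^2)}\Big)^{m/2}\exp\Big(\frac{3|h|^2}{3w^2-2r^2}\Big)\le(1+u)^me^{3|h|^2/w^2}.$$
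By convexity the same bound holds for $\int f_h^3/\phi_w^2$. Therefore
$$\|\pi\|_2\le2p\,(1+u)^{m/2+1}\exp\Big(\frac{3|h|^2}{2w^2}\Big).\tag{8}$$

Because $\kappa\ge40$, we have $(1+21u)^{m/2+1}\le K$. The Chernoff bound gives $\Pr[B\ge b]\le(eH/b)^b\le e^{-b}$ for $b\ge8H$. We distinguish three ranges of $B$.

- If $B\le8H$, the exponential in (8) is at most $(e^{3u/(1+u)})^{m/2}$. Since $e^{3y}\le1+20y$ on $[0,1]$, we get $\|\pi\|_2\le2p(1+21u)^{m/2+1}\le2pK$.
- If $8H<B\le\log(1/p)$, the exponential is at most $e^{B/2}$ by (5). This range contributes at most $2pK\sum_{b\ge1}e^{-b/2}\le4pK$.
- The remaining range has probability at most $p$, and there we use $\pi\le1$.

This proves (7).

**Step 4: composition.** By joint convexity, (6) and Steps 2 and 3, there is a universal $A_1$ such that, for both values of $a$,
$$\int P^aQ^{1-a}\le1+A_1\frac{\alpha^2p^2q^2}{\kappa^2\sigma_0^2}=1+\frac{A_1\alpha^2\varepsilon^2}{\kappa^2TL}.$$
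Theorem 2.3 gives a privacy parameter of at most $6A_1\varepsilon/\kappa^2+\varepsilon/2$. This is at most $\varepsilon$ for a large universal $\kappa$, so $\sigma_{\rm add}\lesssim s_m$.

For Gaussian noise, repeat the proof with $s=s_\infty$ and $u=0$. When $B\le8H$, (8) is at most $2pK_\infty(H/s)$, and the other ranges are unchanged. Thus $\sigma_{\rm G}\lesssim s_\infty$. If participation is announced, (6) holds with $\pi=1$, so Gaussian noise with $\tau=\kappa\sigma_0/\sqrt p$ suffices. ∎

### A.2 Proof of Theorem 4.1: Lower Bounds

With linear losses we may identify a sample with its sequence of $T$ gradients. Let $\ell=\lceil L/(11\varepsilon)\rceil$, so that $\ell\le L/\varepsilon$.

We use a random dataset containing $n$ groups of $\ell$ samples. Independently for each $t$, draw $\theta_t$ uniformly from $[0,1]$, and then draw $X_{1,t},\dots,X_{n,t}$ i.i.d. from $\mathrm{Bern}(\theta_t)$. In iteration $t$, all samples of group $j$ have gradient $X_{j,t}e_1$. Any other samples are determined by a random variable $\omega$ independent of $(\theta,X)$. Put $J_t=\sum_jX_{j,t}$.

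**Lemma A.1.** Let the randomizer be $(\varepsilon,\delta)$-DP, and let $W_t\in[-1,1]$ be a function of $(Y_t,\omega)$. Suppose that for all $t$,
$$\mathbb E[(2J_t/n-1)W_t]\ge b\ge6n\ell\,\delta^{10/11},\qquad\mathbb E\,W_t^2\le\nu .$$
Then $Tb^2\le18\,n^2\nu L$.

*Proof.* Given $(X,\omega,Y)$, the variable $\theta_t$ has a Beta law with mean $(J_t+1)/(n+2)$. Hence
$$\mathbb E[W_t(J_t-n\theta_t)]=\frac n{n+2}\,\mathbb E[(2J_t/n-1)W_t]\ge\frac b3 .$$
So some group $j$ satisfies $\sum_t\mathbb E[W_t(X_{j,t}-\theta_t)]\ge Tb/(3n)$. For $r>0$ define
$$\Lambda=\sum_t\big(rW_t(X_{j,t}-\theta_t)-r^2W_t^2/8\big)\le rT.$$

Let $\Lambda'$ be the same statistic computed from the releases $Y'$ on the dataset without group $j$. Given $(\theta,\omega,Y')$, the variables $X_{j,t}$ are independent with laws $\mathrm{Bern}(\theta_t)$. Hoeffding's lemma gives $\mathbb E\,e^{\Lambda'}\le1$. Applying Theorem 2.2 conditionally on $(\theta,X,\omega)$ and averaging, we obtain
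$$\Pr[\Lambda>y]\le e^{\ell\varepsilon-y}+\ell\,\delta^{10/11}.$$
Integrating over $0\le y\le rT$, with the first term capped at 1, gives
$$\mathbb E\Lambda\le\ell\varepsilon+1+rT\ell\,\delta^{10/11}\le L+\frac{rTb}{6n}.$$
On the other hand, $\mathbb E\Lambda\ge rTb/(3n)-r^2T\nu/8$. Take $r=2b/(3n\nu)$. ∎

**Lemma A.2.** Let $a>0$ and $V=a(J_t/n-1/2)$. Let $\xi$ be a random variable with $\mathbb E|\xi|\le a/32$, and let $\mathcal E$ be an event of probability at least $7/8$. Then $W=1_{\mathcal E}\,\mathrm{sign}(V+\xi)$ satisfies $\mathbb E[(2J_t/n-1)W]\ge1/4$.

*Proof.* Pointwise, $VW\ge|V|-2|\xi|-\frac a21_{\mathcal E^c}$. By Jensen's inequality, $\mathbb E|V|\ge a\,\mathbb E|\theta_t-1/2|=a/4$. Hence $\mathbb E[VW]\ge a/8$. ∎

We now fix the constants
$$A_2=288\cdot715^2,\qquad\kappa_1=2\sqrt{A_2},\qquad\eta=\frac1{130\kappa_1},\qquad\kappa=\frac{260}\eta,\qquad c_0=2\kappa^4 .$$
By (2), $\sigma_0\ge\sqrt2\,\kappa^2\max\{1,\ell q\}$. In both cases below $\sigma\ge\sigma_0/\kappa$, and therefore $\sigma\ge\max\{130,\ell q\}$.

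**Case 1: $H\le\eta\sigma_0$.** By (3), both $s_m$ and $s_\infty$ are at most $\sqrt3\sigma_0$. It therefore suffices to rule out a DP randomizer with distortion at most $\sigma=\sigma_0/\kappa_1$.

Take $n=\lceil64\sigma/(\ell pq)\rceil$ and $a=n\ell pq\in[64\sigma,65\sigma]$. As $a\le\sigma_0\le NpH$, we have $n\ell\le Nd$. Distribute the samples of the groups among the clients arbitrarily, and use no other samples.

Given $X$, the sum $G_{t,1}$ has mean $aJ_t/n$. If client $i$ holds $d_i$ nonzero gradients, the variance is at most
$$\sum_ip\,(q^2d_i^2+qd_i)\le a(H+1)\le\sigma^2 .$$
Thus $\xi=Y_{t,1}-aJ_t/n$ has $\mathbb E|\xi|\le2\sigma\le a/32$. By Lemma A.2, the statistic $W_t=\mathrm{sign}(Y_{t,1}-a/2)$ satisfies the hypotheses of Lemma A.1 with $b=1/4$ and $\nu=1$. Here we use $\delta^{10/11}\le1/(24Nd)$.

Lemma A.1 gives $T\le288n^2L$. Since $n\le715\sigma\varepsilon/(Lpq)$, this implies $\sigma_0^2\le A_2\sigma^2$, a contradiction.

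**Case 2: $H>\eta\sigma_0$.** Let $s=s_m$, and suppose a DP randomizer has distortion at most $\sigma=s/\kappa$. By (1) and (3), $s\le\sqrt3\max\{H,\sigma_0\}\le2H/\eta$. Hence $65\sigma\le H/2$.

Take $n=\lceil64\sigma/(\ell q)\rceil$ and $a=n\ell q\in[64\sigma,65\sigma]$, so that $n\ell\le d/2$. Give client 1 all the groups and $d_0=\lceil d/2\rceil$ further samples, which we call *markers*. All other clients have zero gradients.

Let $K=s^2/\sigma_0^2\in[1,1/p]$. Define $\lambda\ge0$ by $K_m(\lambda)=K$, and put $h=\lambda s$. By (1), $h\le H$. By (3),
$$h\le\sqrt2\,s^2/\sigma_0\le\sigma^2.\tag{9}$$

*The test.* If $\lambda\le1$, let $k=1$ and $\omega_t=0$, and let $\mathcal E_t$ be the sure event.

If $\lambda>1$, let $k=\min\{m,\lceil\lambda^2\rceil\}\le2\lambda^2$. Draw the $\omega_t$ independently and uniformly from the shell $\{h/4\le|z|\le h/2\}$ in the span of the first $k$ coordinates. Writing $\bar Y_t$ for the first $k$ coordinates of $Y_t$, put
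$$\mathcal E_t=\{|\bar Y_t-\omega_t|\le R\},\qquad R=100\sigma\sqrt k\le h/8 .$$

In either case, each marker has gradient $\omega_t/(d_0q)$, whose norm is at most 1. Define
$$W_t=1_{\mathcal E_t}\,\mathrm{sign}(Y_{t,1}-\omega_{t,1}-a/2).$$

*When client 1 participates in iteration $t$.* Given the data, $G_t$ has mean $\omega_t+a(J_t/n)e_1$. Its total variance is at most $h/2+a$, which is at most $\sigma^2$ by (9). So $\zeta=\bar Y_t-\omega_t-a(J_t/n)e_1$ satisfies
$$\mathbb E\zeta_1^2\le4\sigma^2,\qquad\mathbb E|\zeta|^2\le4k\sigma^2.$$
Failure of $\mathcal E_t$ requires $|\zeta|>35\sigma\sqrt k$, which has probability less than $1/8$. Lemma A.2 with $\xi=\zeta_1$ shows that the conditional mean of $(2J_t/n-1)W_t$ is at least $1/4$.

*When client 1 is absent in iteration $t$.* Now $G_t=0$, and everything the PS receives, in all iterations, is independent of $(J_t,\omega_t)$. The conditional mean of $(2J_t/n-1)W_t$ is therefore zero.

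We bound the conditional probability of $\mathcal E_t$ when $\lambda>1$. The event requires $|\bar Y_t|\ge h/8$, which has probability at most $64k\sigma^2/h^2$. Given $\bar Y_t$, a comparison of volumes bounds its probability by $2(2R/h)^k$. Hence
$$\Pr[\mathcal E_t\mid\text{absent}]\le\Big(\frac{2R}h\Big)^{k+2}\le\Big(\frac{k}{100\lambda^2}\Big)^{k/2+1}\le\frac1K.\tag{10}$$
For the last inequality, if $k=m$, use $1+\lambda^2/m\le3\lambda^2/m$. If $k=\lceil\lambda^2\rceil$, use $50^{-\lambda^2/2}\le e^{-3\lambda^2/2}$ and (3).

*Conclusion.* If $\lambda>1$, then $\mathbb EW_t^2\le p+1/K\le2/K$. If $\lambda\le1$, then $K\le3$. So Lemma A.1 applies with $b=p/4$ and $\nu=3/K$. Its condition on $\delta$ holds because $n\ell\le d$ and $Np\ge1$. Since $n\le715\sigma\varepsilon/(Lq)$, we obtain
$$s^2=K\sigma_0^2\le3A_2\sigma^2,$$
a contradiction. Thus $\sigma^\star\gtrsim s_m$.

For Gaussian noise of variance at most $\sigma^2$, repeat Case 2 with $s_\infty$, $K_\infty$ and $k=1$. Only (10) changes, and it becomes
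$$\Pr[\mathcal E_t\mid\text{absent}]\le\Pr[|Y_{t,1}|\ge h/8\mid\text{absent}]\le e^{-\kappa^2\lambda^2/128}\le1/K.$$
Hence $\sigma_{\rm G}\gtrsim s_\infty$. Since $\sigma^\star\le\sigma_{\rm add}$, Theorem 4.1 follows. ∎

### A.3 Proof of Corollary 4.2

(i) By (1), $s_m=\min\{H/\lambda,\ \sigma_0/\sqrt p\}$, where $\lambda^2K_m(\lambda)=(H/\sigma_0)^2\ge4$. By (3), $\lambda\ge1$. For fixed $m$ this gives $\lambda^{m+4}\asymp(H/\sigma_0)^2$. For $m=\infty$ it gives $\lambda^2\asymp\log(H/\sigma_0)$.

(ii) If $\lambda^2/m\le e^2-1$, then $\log(1+\lambda^2/m)\ge\lambda^2/(4m)$, so $K_m(\lambda)\ge K_\infty(\lambda/2)$. Otherwise $K_m(\lambda)\ge e^m\ge1/p$. Hence $s_\infty\le2s_m$, and so $\sigma_{\rm G}\lesssim\sigma^\star\le\sigma_{\rm G}$. Under the stated condition on $H$, (1) gives $s_\infty=\sigma_0/\sqrt p$. ∎

### A.4 Proof of Theorem 4.3

In this section, constants may depend on $m,\varepsilon,\delta$ and on fixed auxiliary choices. Let $\Omega$ be the volume of the unit ball in $\mathbb R^m$, and put $K=\bar s^2/\sigma_c^2=(H/\bar s)^{m+2}$. The hypotheses give $H\to\infty$, $\bar s\ge H^{3/5}$ eventually, and
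$$K\to\infty,\qquad pK\to0,\qquad \frac{Tp^2q^2K}{\bar s^2}=\mu^2,\qquad \frac TK\ge\frac{\mu^2}{p^2K}\to\infty.\tag{11}$$

**Lower bound.** Consider DP noises $Z$ with $\mathbb E|Z|^2/\bar s^2\to V<\infty$ along a subsequence. We show that $V\ge m\gamma_m$.

By tightness we may assume that $Z/\bar s$ converges in law to some $Z_0$. Put $V_1=\mathbb E|Z_0|^2$ and $V_2=V-V_1\ge0$. Fix $\eta\in(0,1)$. Since $H/\bar s\to\infty$,
$$\limsup\ \bar s^{-2}\,\mathbb E\big[|Z|^21\{|Z|\ge\eta H/2\}\big]\le V_2.\tag{12}$$

Independently in each iteration, draw $j$ uniformly from $\{1,\dots,m\}$ and draw $h$ from the density
$$\frac{(m+2)\,|h|^2}{m\Omega\,(1-\eta^{m+2})H^{m+2}}\qquad\text{on }\ \eta H\le|h|\le H .$$
Client 1 has $d-1$ samples with gradient $h/H$, and the extra sample has gradient $e_j$. All other gradients vanish. The DP inequality holds for each realization of these draws, so it also holds for tests that know them.

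Fix a smooth, compactly supported $\varphi:\mathbb R^m\to\mathbb R^m$, and let $W_t=\varphi_j((Y_t-h)/\bar s)$. Under either dataset the $W_t$ are bounded and i.i.d. We have $\mathbb E|S-h|^2\le H+1=o(\bar s^2)$, so $(Z+S-h)/\bar s$ converges in law to $Z_0$. The extra sample is selected with probability $pq$, and a first-order expansion gives
$$\mathbb E_PW_t-\mathbb E_QW_t=\frac{pq}{m\bar s}\big(\Delta+o(1)\big),\qquad\Delta=\mathbb E\,\mathrm{div}\,\varphi(Z_0).$$

For the second moment,
$$\mathbb E_QW_t^2\le O(p)+\tfrac1m\,\mathbb E|\varphi((Z-h)/\bar s)|^2.$$
The last integrand vanishes unless $|Z-h|=O(\bar s)$. In that case $|Z|\ge\eta H/2$ and $|h|=(1+o(1))|Z|$. Integrating over $h$ first, and using (11) and (12), we get
$$\limsup K\,\mathbb E_QW_t^2\le\Gamma:=\frac{(m+2)V_2\|\varphi\|_{L^2}^2}{m^2\Omega\,(1-\eta^{m+2})}.$$

The variances of $W_t$ under $P$ and $Q$ differ by $O(p)=o(1/K)$. Pass to a subsequence on which $K\,\mathrm{Var}\,W_t\to\beta^2\le\Gamma$. By (11) and Lindeberg's theorem, the statistic $\sqrt{K/T}\sum_t(W_t-\mathbb E_QW_t)$ converges in law to $\mathcal N(0,\beta^2)$ under $Q$ and to $\mathcal N(\mu\Delta/m,\beta^2)$ under $P$.

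The DP inequality for half-lines passes to the limit at continuity points, so Theorem 2.4 forces $\Delta\le m\beta$. This also holds when $\beta=0$, since $\delta<1$. Letting $\eta\to0$,
$$\big[\mathbb E\,\mathrm{div}\,\varphi(Z_0)\big]_+^2\le(m+2)\,V_2\,\|\varphi\|_{L^2}^2/\Omega.\tag{13}$$

For $R>0$, the Lipschitz field $\varphi(z)=z\,[R^2-|z|^2]_+$ satisfies
$$\mathrm{div}\,\varphi\ge mR^2-(m+2)|z|^2\ \text{ a.e.},\qquad\|\varphi\|_{L^2}^2=\frac{8m\Omega R^{m+6}}{(m+2)(m+4)(m+6)}.$$
Applying (13) to its mollifications and passing to the limit gives
$$\big[mR^2-(m+2)V_1\big]_+^2\le\frac{8mV_2R^{m+6}}{(m+4)(m+6)}.$$
Letting $R\to0$ shows that $V_1>0$. Now choose $R^2=(m+6)V_1/m$. Then $V_2\ge\frac{2m(m+4)}{m+6}R^{-(m+2)}$, and so
$$\frac Vm\ge\frac{R^2+2(m+4)R^{-(m+2)}}{m+6}\ge\gamma_m .$$
The minimum of the middle expression is attained at $R^{m+4}=(m+2)(m+4)$.

**Upper bound.** We need a one-sided, adaptive form of the central limit theorem for privacy [6, 9], and we include its proof.

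**Lemma A.3.** Fix $\mu_1>0$ and let $T\to\infty$. Suppose that, uniformly over iterations and histories, $U=P/Q-1$ satisfies $\mathbb E_QU^2\le\mu_1^2/T$ and $\mathbb E_Q|U|^3=o(1/T)$. Then the likelihood ratio $\Pi$ of the whole run satisfies $\limsup\mathbb E_Q[\Pi-e^\varepsilon]_+\le\delta_{\mu_1}(\varepsilon)$.

*Proof.* Let $\Psi$ be a smooth convex majorant of $[y-e^\varepsilon]_+$ that equals it outside a small neighborhood of $e^\varepsilon$. For a standard normal $\xi$, put $\Psi_t(y)=\mathbb E\Psi(ye^{\sqrt t\xi-t/2})$. Then $\Psi_t$ is convex and $\partial_t\Psi_t=y^2\Psi_t''/2$. The functions $y^k\Psi_t^{(k)}$, $k=2,3,4$, are bounded uniformly in $t$ and $y$. For $U\ge-1$,
$$\Psi_t(y+yU)\le\Psi_t(y)+yU\Psi_t'(y)+\tfrac12y^2U^2\Psi_t''(y)+O(|U|^3).$$
For $U\ge-1/2$ this is Taylor's theorem. For $U<-1/2$, convexity bounds the first-order remainder by $y\Psi_t'(y)-\Psi_t(y)\le e^\varepsilon$.

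Since $\mathbb E_QU=0$, it follows that
$$\mathbb E_Q\Psi_t(y+yU)\le\Psi_{t+\mu_1^2/T}(y)+o(1/T),$$
uniformly in $t$ and $y$. Backward induction over the iterations gives $\mathbb E_Q\Psi(\Pi)\le\Psi_{\mu_1^2}(1)+o(1)$. Finally, $\Psi_{\mu_1^2}(1)\to\delta_{\mu_1}(\varepsilon)$ as the neighborhood shrinks. ∎

Let $\rho=[(m+2)(m+4)]^{1/(m+4)}\bar s$, and consider the biweight density
$$b(z)=\frac{(m+2)(m+4)}{8\Omega\rho^m}\Big[1-\frac{|z|^2}{\rho^2}\Big]_+^2 .$$
Integration in polar coordinates gives
$$\int z_1^2\,b=\frac{\rho^2}{m+6},\qquad\|\partial_1b\|_{L^2}^2=\frac{2(m+2)(m+4)}{(m+6)\,\Omega\,\rho^{m+2}}.$$

Fix $\eta>0$. The decoy has density
$$\psi(z)=\psi_0\exp\Big(-\frac{[|z|-H]_+}{\eta H}\Big),\qquad\psi_0=\frac1{\chi\Omega H^m}.$$
The normalizing factor $\chi$ depends only on $m$ and $\eta$, and tends to 1 as $\eta\to0$. Use the noise density
$$f=(1-c)\,b+c\,\psi,\qquad c=(1+\eta)\chi\,\frac{2\rho^2}{(m+6)H^2}\to0 .$$

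For $k=2,3$, define the norm $\|F\|_{(k)}=(\int|F|^k/\psi^{k-1})^{1/k}$. By (4), both $P$ and $Q$ are at least $(1-p)c\psi$. Minkowski's inequality gives
$$I_k:=\int\frac{|P-Q|^k}{\min\{P,Q\}^{k-1}}\le\frac{(pq)^k}{((1-p)c)^{k-1}}\big(\mathbb E\|f_{S+x}-f_S\|_{(k)}\big)^k.\tag{14}$$

On the support of $b_{S+x}-b_S$ we have $\psi\ge\psi_0e^{-\Xi}$, where $\Xi=[B+\rho+1-H]_+/(\eta H)$. Now $\Xi\to0$ in probability, and $\mathbb E\,e^{tB/H}$ is bounded for each fixed $t$. Hence $\mathbb E\,e^\Xi\to1$. Since $b$ is radial and $|x|\le1$,
$$\mathbb E\|b_{S+x}-b_S\|_{(k)}\le(1+o(1))\,\psi_0^{-(k-1)/k}\|\partial_1b\|_{L^k}\asymp\bar s^{-1}(H/\bar s)^{m(k-1)/k}.$$
As $\log\psi$ is $1/(\eta H)$-Lipschitz,
$$|\psi_{S+x}-\psi_S|\le\psi\,e^{B/(\eta H)}\big(e^{1/(\eta H)}-1\big).$$
So the decoy adds only $O(1/H)$ to the expected norm in (14), which is negligible. With (11), we obtain
$$I_2\le(1+o(1))\frac{p^2q^2\|\partial_1b\|_{L^2}^2}{c\,\psi_0}=\frac{(1+o(1))\,\mu^2}{(1+\eta)T},\qquad I_3=O\Big(\frac{p^3q^3K^2}{\bar s^3}\Big)=o(1/T).$$

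These bounds are uniform over datasets and histories. They control the moments in Lemma A.3 for both orders of $P$ and $Q$, and post-processing can only decrease those moments. Apply the lemma with $\mu_1^2=\mu^2/(1+\eta/2)$. Since $\delta_{\mu_1}(\varepsilon)<\delta$, the noise $f$ is eventually $(\varepsilon,\delta)$-DP.

As $\eta\to0$, the per-coordinate variance of $\psi$, divided by $H^2$, tends to $1/(m+2)$. Therefore
$$\limsup\frac{\sigma_{\rm add}^2}{\bar s^2}\le\frac{\rho^2}{(m+6)\,\bar s^2}\Big(1+\frac2{m+2}\Big)=\gamma_m .\qquad∎$$
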